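# The Exact Distance from Renewable Estimation to the Oracle MLE in Generalized Linear Models of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Luo and Song (2020) stated that, in fixed dimension, their renewable estimator lies within $O_p(1/N)$ of the maximum likelihood estimator (MLE) based on all $N$ observations. This paper determines that distance for arbitrary batch sizes and growing dimension $p$. Its order is $pL/N$, with an explicit leading term, where $L$ depends on the batch sizes and can be as large as $\log N$. The stated rate therefore fails in general for long streams. In logistic regression, the only requirement on the batches is that the first has a constant multiple of $p$ observations. We also construct a correction, with the same order of storage and computation, that reduces the distance to $o_p(p/N)$ for every batch schedule once the first batch is large relative to $p$. In fixed dimension this is $o_p(1/N)$. There are regimes in which the renewable Wald interval has coverage tending to zero while the corrected interval is valid.

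*Keywords*: Diverging dimension; Leave-one-out analysis; Online learning; Renewable estimation; Second-order expansion

## 1. Introduction

Suppose that data arrive in batches $D_1,D_2,\ldots$ of sizes $n_1,n_2,\ldots$, and write $N_b=n_1+\cdots+n_b$. The renewable estimator $\tilde\beta_b$ of Luo and Song (2020) replaces the score of each past batch by its tangent at the estimate available when that batch was processed. The effect is easy to see for the logarithm of a Poisson mean. The oracle MLE $\hat\beta_b^\star$, which uses all the data, is then the logarithm of the sample mean, and the recursion gives

$$e^{\tilde\beta_b}-e^{\hat\beta_b^\star}=\frac1{N_b}\sum_{j=1}^b n_j\left\{e^{\tilde\beta_b}-e^{\tilde\beta_j}-e^{\tilde\beta_j}(\tilde\beta_b-\tilde\beta_j)\right\}.\tag{1}$$

By convexity every summand is nonnegative, so the errors of successive batches accumulate.

How large is the accumulated error in a generalized linear model (GLM) with $p$ covariates? Does it affect inference? Can it be removed without returning to old data? The answers depend on the batch schedule through

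$$L_b=\sum_{j=2}^b\frac{n_j}{N_j}\le\log\frac{N_b}{n_1}.$$

This quantity is about $\log b$ for equal batches, and about $\log(N_b/n_1)$ when later observations arrive singly.

The contributions are as follows.

(i) The unmodified renewable estimator equals the efficient linear statistic to first order, simultaneously over all batches. For logistic regression this holds once $n_1/p$ is large, with no condition on later batches (Theorem 1).

(ii) We expand $\tilde\beta_b-\hat\beta_b^\star$ and obtain matching upper and lower bounds of order $pL_b/N_b$ (Theorem 2 and Corollary 1). This corrects Theorem 4.3 of Luo and Song and extends it to growing dimension.

(iii) A correction based on the path of past estimates reduces the distance to $o_p(p/N_b)$ while storing $O(p^2)$ numbers (Theorem 3).

(iv) We identify when Wald inference is valid for each estimator (Theorem 4).

Section 2 discusses earlier results, and Section 3 defines the estimators. Section 4 states the theorems. Section 5 treats computation and two examples, and Section 6 concludes. The proofs are in the appendix.

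## 2. Existing Results

### 2.1. Sequential Updating Methods

For fixed $p$, Luo and Song (2020) state consistency, asymptotic normality and the rate $\|\tilde\beta_b-\hat\beta_b^\star\|=O_p(1/N_b)$. Their Appendix A.5 treats $N_b^{-1}\sum_j n_j/N_j$ as $O(1/N_b)$, which is correct only when $L_b$ is bounded. Example 1 below shows that the conclusion itself can fail otherwise.

Bercu et al. (2020) proved efficiency of a related stochastic Newton algorithm in fixed dimension. For growing dimension, Lee et al. (2025) proved an online Bernstein–von Mises theorem for batches of size much larger than $p^3$.

The closest work is Lee et al. (2026). They study an explicit recursion with one observation per step, after a warm start of order $p\log p$. They bound the total variation distance between its Gaussian posterior and a Gaussian law centred at the MLE by a multiple of $p\log N\log(N/n_1)/\sqrt N$. This is an upper bound, informative when $p^2$ is small relative to $N$. Their likelihoods and designs are more general than ours. However, their constant depends on a bound for the norm of a single observation's Hessian, which in a standardized GLM is at least of order $p$.

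Renewable lasso methods (Luo et al., 2023; Gao et al., 2026) allow large $p$ under sparsity, which we do not assume. We know of no earlier lower bound or second-order expansion for the distance between the renewable estimator and the MLE.

### 2.2. Offline Expansions

The $1/N$ bias of the MLE in a GLM is classical (Cordeiro and McCullagh, 1991), and Portnoy (1988) identified the role of $p^2/N$ in exponential families. Lin et al. (2024) give second-order expansions for functionals of general Z-estimators when $N$ exceeds $p^{3/2}$ by logarithmic factors. Here we need such expansions along the whole path of estimates, starting at sample sizes of order $p$.

Three of our tools are borrowed. Leave-one-out analysis follows El Karoui et al. (2013) and, for iterative algorithms, Ma et al. (2020). Splitting a random vector into large and small coordinates, as in Lemma 1, is familiar from random matrix theory (Adamczak et al., 2010). The covariance argument in Lemma 2 is of a kind used in the study of algorithmic stability (Feldman and Vondrák, 2018).

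## 3. Renewable Estimation

### 3.1. Method

Let $(x_i,y_i)$ be independent copies of $(x,y)$, with $x\in\mathbb R^p$. Under a canonical link,

$$E(y\mid x)=g(\eta),\qquad \operatorname{var}(y\mid x)=\phi\, g'(\eta),\qquad \eta=x^T\beta_0 .$$

The function $g$ is three times continuously differentiable on an open interval, and $g'>0$. Batch sizes are deterministic, and $j(i)$ denotes the batch containing observation $i$.

Starting from $\tilde J_0=0$, the renewable estimator of Luo and Song is defined by

$$\tilde J_{b-1}(\tilde\beta_b-\tilde\beta_{b-1})=\sum_{i\in D_b}x_i\{y_i-g(x_i^T\tilde\beta_b)\},\qquad \tilde J_b=\tilde J_{b-1}+\sum_{i\in D_b}g'(x_i^T\tilde\beta_b)x_ix_i^T.\tag{2}$$

The oracle MLE $\hat\beta_b^\star$ is the special case in which the first $N_b$ observations form one batch.

Assume that $H=E\{g'(\eta)xx^T\}$ is positive definite, and put $\|v\|_H=(v^THv)^{1/2}$. Write $\varepsilon_i=y_i-g(\eta_i)$ and $z_i=x_i\varepsilon_i$, and define

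$$S_b=\sum_{i\le N_b}z_i,\qquad Z_b=\frac{H^{-1}S_b}{N_b},\qquad Q_b=\sum_{j=1}^bn_j(Z_j-Z_b)(Z_j-Z_b)^T .$$

Thus $Z_b$ is the efficient linear statistic, with $E\|Z_b\|_H^2=\phi p/N_b$. Finally, define a deterministic linear map $T$ on $p\times p$ matrices, and a vector $d$, by

$$T[M]=E\{g''(\eta)(x^TMx)x\},\qquad d=\frac\phi2H^{-1}T[H^{-1}].$$

The vector $-d/N$ is the random-design form of the classical bias of the MLE.

### 3.2. Path Correction

Identity (1) suggests that $\tilde\beta_b-\hat\beta_b^\star$ is close to $\frac12\tilde J_b^{-1}T[\tilde Q_b]$, where

$$\tilde Q_b=\sum_{j=1}^bn_j(\tilde\beta_j-\tilde\beta_b)(\tilde\beta_j-\tilde\beta_b)^T$$

is the scatter matrix of past estimates about the current one. Storing an estimate of $T$ would take order $p^3$ numbers. Only its value at one slowly changing matrix is needed, however, and recent data can supply that value. While observation $i$ is in memory, compute

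$$\omega_i=g''(x_i^T\tilde\beta_{j(i)})\,(x_i^T\tilde Q_{j(i)}x_i)\,x_i .$$

These vectors are averaged over windows of consecutive batches. Begin with an empty open window, and apply the following rule at batch $b$.

1. If $n_b\ge\sqrt{pN_b}$, empty the open window.
2. Add $D_b$ to the open window.
3. If the window now has at least $\sqrt{pN_b}$ observations, close it and open an empty one.

When $n_1\ge p$, the first batch closes a window. Let $\tilde\tau_b$ be the average of $\omega_i$ over the most recently closed window. The *path-corrected estimator* is

$$\check\beta_b=\tilde\beta_b-\tfrac12\tilde J_b^{-1}\tilde\tau_b .\tag{3}$$

It is an output only and is not fed back into (2).

## 4. Large Sample Properties and Incremental Inference

### 4.1. Large Sample Properties

Our conditions involve constants $K\ge1$ and $K_1,K_2,\ldots$.

**(C1)** $E\exp\{(u^TH^{-1/2}x)^2/K^2\}\le2$ for every unit vector $u$.

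**(C2)** $1/K\le\phi\le K$, and $E|\varepsilon|^q\le K_q$ for every $q$.

**(C3)** One of the following holds.

(a) The function $g$ is defined on $\mathbb R$, and $|g'|,|g''|,|g'''|\le K$. In this case set $\delta=0$ and $\kappa=K$.

(b) Almost surely $[\eta-1/K,\eta+1/K]$ lies in the domain of $g$, and
$$\kappa=\max_{1\le r\le3}\ \sup_{|s|\le1/K}|g^{(r)}(\eta+s)|$$
satisfies $E\kappa^q\le K_q$ for every $q$. In this case fix any $\delta>0$.

Fix $\alpha\in(0,1)$. Constants $C$ and $c$ depend only on $\alpha$, $\delta$, $K$ and $(K_q)$. In particular, they do not depend on $p$, $b$ or the batch sizes. Put

$$\rho_0=\sqrt{p/n_1}.$$

Asymptotic statements refer to any sequence of problems that satisfy (C1)–(C3) with the same constants and have $n_1/p^{1+\delta}\to\infty$.

*Remark 1.* Case (a) includes logistic regression. Case (b) includes Poisson regression with Gaussian covariates. The first estimate cannot be unique unless $n_1\ge p$, so in case (a) the requirement $n_1\ge Cp$ below has the best possible order. It can always be met by pooling the first few batches. For fixed $p$, our asymptotic regime is $n_1\to\infty$, which Luo and Song also use to start their induction.

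**Theorem 1.** *Assume (C1)–(C3) and $n_1\ge Cp^{1+\delta}$. Let $\ell_b=\log(eN_b/n_1)$. With probability at least $1-\alpha$, simultaneously for all $b$, recursion (2) has a unique solution and*

$$\|\tilde\beta_b-\beta_0-Z_b\|_H\le C\ell_b^c\,\frac p{N_b},\qquad \left\|\frac{H^{-1/2}\tilde J_bH^{-1/2}}{N_b}-I\right\|\le C\ell_b^c\sqrt{\frac p{N_b}} .$$

Section A.2 contains the proof. Since $\ell_b^c\sqrt{p/N_b}\le C\rho_0$, the first remainder is at most $C\rho_0$ times the statistical error $\sqrt{p/N_b}$. Thus first-order efficiency in norm holds in case (a) however slowly $n_1/p$ diverges.

The next theorem is the main result on the unmodified estimator.

**Theorem 2.** *Assume (C1)–(C3) and $n_1\ge Cp^{1+\delta}$. Fix $b$ and a vector $a$ with $a^TH^{-1}a=1$. With probability at least $1-\alpha$, both estimators exist and*

$$\Big\|\tilde\beta_b-\hat\beta_b^\star-\frac{H^{-1}T[Q_b]}{2N_b}\Big\|_H\le C\frac p{N_b}\,\rho_0,\tag{4}$$

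$$\|\tilde\beta_b-\hat\beta_b^\star\|_H\le C\frac p{N_b}(L_b+\rho_0),\tag{5}$$

$$\Big\|\tilde\beta_b-\hat\beta_b^\star-\frac{L_b}{N_b}d\Big\|_H\le C\frac p{N_b}\big(\sqrt{L_b}+\rho_0\big),\tag{6}$$

$$\Big|a^T\Big(\tilde\beta_b-\hat\beta_b^\star-\frac{L_b}{N_b}d\Big)\Big|\le C\frac p{N_b}\big(\sqrt{L_b/p}+\rho_0\big).\tag{7}$$

See Section A.4 for the proof. Taking $a=Hd/\|d\|_H$ in (7) gives a lower bound, which together with (5) and (6) yields the following.

**Corollary 1.** *Suppose that $\|d\|_H/p$ and $L_b$ are bounded away from zero, and that $pL_b\to\infty$. Then*

$$\{1-o_p(1)\}\frac{L_b\|d\|_H}{N_b}\le\|\tilde\beta_b-\hat\beta_b^\star\|_H=O_p\Big(\frac{pL_b}{N_b}\Big).$$

*If $L_b\to\infty$, the distance equals $\{1+o_p(1)\}L_b\|d\|_H/N_b$.*

Both examples in Section 5.2 have $\|d\|_H\asymp p$. The order $pL_b/N_b$ therefore cannot be improved for $\tilde\beta_b$. The corrected estimator does better.

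**Theorem 3.** *Assume (C1)–(C3) and $n_1\ge Cp^{1+\delta}$. For each $b$, with probability at least $1-\alpha$,*

$$\|\check\beta_b-\hat\beta_b^\star\|_H\le C\frac p{N_b}\left\{\Big(\frac p{n_1}\Big)^{1/2}+(1+L_b)\Big(\frac p{N_b}\Big)^{1/4}\right\}\le 3C\frac p{N_b}\Big(\frac p{n_1}\Big)^{1/4}.$$

*In particular, $\|\check\beta_b-\hat\beta_b^\star\|_H=o_p(p/N_b)$ for every batch schedule.*

This is proved in Section A.5. The correction removes the whole random leading term in (4), including its fluctuation about its mean.

### 4.2. Incremental Inference

If $\phi$ is unknown, we estimate it by a ratio of running sums:

$$\tilde\phi_b=\frac{\sum_{i\le N_b}\{y_i-g(x_i^T\tilde\beta_{j(i)})\}^2}{\sum_{i\le N_b}g'(x_i^T\tilde\beta_{j(i)})}.$$

**Theorem 4.** *Suppose that $p^2=O(N_b)$, and let $a$ be deterministic with $a^TH^{-1}a=1$. Then*

$$\sqrt{\frac{N_b}\phi}\,a^T(\tilde\beta_b-\beta_0)-\frac{(L_b-1)\,a^Td}{\sqrt{\phi N_b}}\xrightarrow{d}\mathcal N(0,1).\tag{8}$$

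*The same statement holds for $\hat\beta_b^\star$ and for $\check\beta_b$ with $L_b$ replaced by $0$. Moreover, $\tilde\phi_b/\phi\to1$ and $N_b\,a^T\tilde J_b^{-1}a\to1$ in probability.*

Section A.6 gives the proof. Consider Wald intervals with standard error $(\tilde\phi_b\,a^T\tilde J_b^{-1}a)^{1/2}$. In this regime, the interval centred at $a^T\tilde\beta_b$ has asymptotically nominal coverage if and only if $(L_b-1)a^Td=o(\sqrt{N_b})$. Since $|a^Td|\le Cp$, the condition $p(1+L_b)=o(\sqrt{N_b})$ suffices for every contrast. For the corrected estimator, $p=o(\sqrt{N_b})$ suffices, as it does for the oracle.

## 5. Implementation

### 5.1. Computation

The correction fits in the inference layer of Luo and Song's Rho architecture. Each batch is processed in four steps.

1. Compute $\tilde\beta_b$ and $\tilde J_b$ from (2).
2. Update $\sum_jn_j\tilde\beta_j$ and $\sum_jn_j\tilde\beta_j\tilde\beta_j^T$, and form $\tilde Q_b$ from them.
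3. Compute $\sum_{i\in D_b}\omega_i$ and apply the window rule, keeping only a sum and a count for the open window.
4. Report (3) and discard $D_b$.

The additional storage is one $p\times p$ matrix, three vectors and a counter. The additional work is $O(n_bp^2)$ operations and one linear solve. The final sample size need not be known.

### 5.2. Examples

*Example 1 (logistic model).* Let $x$ consist of an intercept and $p-1$ independent symmetric signs. Let the slopes be zero and the success probability be a fixed $\pi\ne1/2$. Then $H=\pi(1-\pi)I$, conditions (C1), (C2) and (C3)(a) hold, and

$$d=\frac{p(1-2\pi)}{2\pi(1-\pi)}\,e_1,$$

where $e_1$ is the intercept direction. For fixed $p$ and $b$ batches of common size $n$, with $n,b\to\infty$, inequality (6) gives

$$\frac{N_b}{\log b}\,(\tilde\beta_b-\hat\beta_b^\star)\xrightarrow{p}d\ne0 .$$

So the rate $O_p(1/N_b)$ fails even for $p=1$.

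Now take $p=\lfloor(N/\log N)^{1/2}\rfloor$ and $n_1=\lceil N^{3/4}\rceil$, followed by single observations up to $N_b=N$. Then $L_b\sim\frac14\log N$, and the shift in (8) for the intercept has order $\sqrt{\log N}$. The coverage of the renewable Wald interval tends to zero. Intervals of the same width centred at the oracle or at the corrected estimator have asymptotically nominal coverage.

*Example 2 (Poisson log-linear model).* Let $x$ consist of an intercept and a nondegenerate Gaussian vector, with $|E\eta|$ and $\operatorname{var}(\eta)$ bounded. Then (C1), (C2) and (C3)(b) hold. Put $\mu=Ee^\eta$. Tilting by $e^\eta/\mu$ only shifts the Gaussian mean, so symmetry gives $T[H^{-1}]=pHe_1/\mu$. Hence

$$d=\frac p{2\mu}\,e_1,\qquad \|d\|_H=\frac p{2\sqrt\mu}.$$

For every such coefficient vector, in the regime of Corollary 1, the renewable intercept exceeds the oracle intercept by $\{1+o_p(1)\}\,pL_b/(2\mu N_b)$.

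## 6. Concluding Remarks

Renewable estimation retains first-order efficiency when the sample size is only a large multiple of the dimension. Its second-order cost is explicit: to leading order, the mean displacement from the MLE is $-L_b$ times the classical bias of the MLE. The scatter matrix of past estimates carries enough information to remove this displacement.

Our conditions are not formally weaker than those of Luo and Song, since we use sub-Gaussian covariates and three derivatives of $g$. Theorem 1 is simultaneous over batches, whereas Theorems 2–4 concern any one prespecified batch. We do not claim that the rate in Theorem 3 is optimal among methods with $O(p^2)$ storage.

## Appendix

### A.1. Notation and a Good Event

All estimators are equivariant under invertible linear transformations of $x$, so we take $H=I$. Write $T[u,v]=T[uv^T]$, which is symmetric in $u$ and $v$, and let $A_b=\sum_{i\le N_b}g'(\eta_i)x_ix_i^T$. A finite stream may be extended by batches of size one.

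By (C1) and Minkowski's inequality, $\|x\|/\sqrt p$ has bounded moments of every order. Also $Ez_iz_i^T=\phi I$, and for deterministic $c_l$,

$$\|T[u,v]\|\le C\|u\|\|v\|,\qquad \Big\|\sum_lc_lz_l\Big\|_{L^q}\le C_q\Big(p\sum_lc_l^2\Big)^{1/2}.\tag{a.1}$$

The first bound is Hölder's inequality. The second follows from the Marcinkiewicz–Zygmund inequality in each coordinate and Minkowski's inequality.

**Dyadic scales.** For $k\ge0$, put $m_k=2^kn_1$ and $\rho_k=\sqrt{p/m_k}$. Define $k(b)$ by $m_{k(b)}/2<N_b\le m_{k(b)}$, and let

$$G_k=\{i:k(j(i))=k\}\subset\{1,\ldots,m_k\}.$$

The symbol $\Gamma_k$ denotes a quantity $C(k+2)^c\ge1$, whose constants may change between occurrences. For fixed $\theta>0$,

$$\sum_{k\ge0}\Gamma_k\rho_k^\theta\le C\rho_0^\theta .\tag{a.2}$$

Consequently, any finite list of requirements such as $\Gamma_k\rho_k^\theta\le1/4$ holds for all $k$ once the constant in $n_1\ge Cp^{1+\delta}$ is large enough. We use this repeatedly.

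**An auxiliary recursion.** In case (a), set $g_i(s)=g(\eta_i+s)$. In case (b), fix a smooth function $\chi:\mathbb R\to[-1/K,1/K]$ with bounded first and second derivatives, such that $\chi(s)=s$ for $|s|\le1/(2K)$. Then set

$$g_i(s)=g(\eta_i)+\int_0^sg'(\eta_i+\chi(t))\,dt .$$

In both cases $g_i'>0$, and $|g_i^{(r)}|\le C\kappa_i$ on $\mathbb R$ for $r=1,2,3$. Starting from $\Delta_0=0$ and $\tilde J_0=0$, define the convex functions

$$f_i(\Delta)=\int_0^{x_i^T\Delta}\{g_i(s)-y_i\}\,ds,\qquad F_b(\Delta)=\tfrac12(\Delta-\Delta_{b-1})^T\tilde J_{b-1}(\Delta-\Delta_{b-1})+\sum_{i\in D_b}f_i(\Delta).$$

Let $\Delta_b$ be the least-norm minimizer of $F_b$ on $\mathcal B_b=\{\|\Delta\|\le\rho_{k(b)}^{1/2}\}$. Put

$$s_i=x_i^T\Delta_{j(i)},\qquad \tilde J_b=\sum_{i\le N_b}g_i'(s_i)x_ix_i^T .$$

This recursion is always defined. Section A.2 shows that it agrees with (2) on a good event, which justifies reusing the symbol $\tilde J_b$.

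Let $\Delta^{(i)}$ be the least-norm minimizer of $F_{j(i)}-f_i$ on $\mathcal B_{j(i)}$. It is independent of $(x_i,y_i)$. Therefore, with $0/0=0$, the variable

$$\xi_i=1+\kappa_i+|\varepsilon_i|+\frac{\|x_i\|}{\sqrt p}+\frac{|x_i^T\Delta^{(i)}|}{\|\Delta^{(i)}\|}$$

satisfies $E\xi_i^q\le C_q$ for every $q$.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\alpha$ on which the following hold for every $k$. Here $m=m_k$, and $X$ has rows $x_1^T,\ldots,x_m^T$.*

*(E1) For every unit vector $u$ there is a decomposition $Xu=v+v'$ with $\|v\|_2\le\Gamma_k\sqrt p$ and $\|v'\|_4\le\Gamma_km^{1/4}$.*

*(E2) $\sum_{i\le m}\xi_i^{20}\le\Gamma_km$. In case (b), also $\max_{i\le m}\xi_i\le\Gamma_k\rho_k^{-1/8}$.*

*(E3) Whenever $N_b\le m$, we have $\|A_b-N_bI\|\le\Gamma_k\sqrt{pm}$ and $\|S_b\|\le\sigma_k\sqrt{pm}$, where $\sigma_k=C(k+2)$.*

*Proof.* We allow each of the five assertions failure probability $\alpha_k=\alpha/\{5(k+2)^2\}$. Fix a $1/4$-net of the unit sphere with at most $9^p$ points, and put

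$$t=p\log9+\log(2/\alpha_k)\le\Gamma_kp .$$

For a net point $u$, write $\zeta_i=x_i^Tu$.

(E1) Let $\lambda=(m/p)^{1/4}$, $v_i=\zeta_i1\{|\zeta_i|>\lambda\}$ and $v_i'=\zeta_i-v_i$. By (C1),

$$Ee^{v_i^2/(2K^2)}\le1+2e^{-\lambda^2/(2K^2)}\le1+C\lambda^{-4},\qquad Ee^{(v_i')^4/\lambda^4}\le1+C\lambda^{-4}.$$

Since $m\lambda^{-4}=p$, Markov's inequality bounds both $\|v\|_2^2/(2K^2)$ and $p\|v'\|_4^4/m$ by $Cp+t$, except with probability $2e^{-t}$. Take a union bound over the net. The function

$$\zeta\mapsto\min_{\zeta=v+v'}\{\|v\|_2/\sqrt p+\|v'\|_4/m^{1/4}\}$$

is a norm. Its supremum over $\{Xu:\|u\|=1\}$ is therefore at most $4/3$ times its maximum over the net.

(E2) For any fixed $q$, Markov's inequality gives $\sum_{i\le m}\xi_i^q\le\Gamma_km$. In case (b), $p^{1+\delta}\le m$ implies $m^{1/q}\le\rho_k^{-1/8}$ for $q\ge16(1+\delta)/\delta$.

(E3) The bound on $S_b$ follows from Doob's inequality, since $E\|\sum_{i\le m}z_i\|^2=\phi pm$.

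For $A_b$, put $h_i=\min\{g'(\eta_i),1/\rho_k\}$. On (E2), $h_i=g'(\eta_i)$ for all $i\le m$. Moreover,

$$\|Eh_ix_ix_i^T-I\|\le\rho_k\sup_{\|u\|=1}E\{\kappa^2(x^Tu)^2\}\le C\rho_k .$$

For integers $r\ge2$,

$$E(h_i\zeta_i^2)^r\le\rho_k^{2-r}(E\kappa^4)^{1/2}(E\zeta_i^{4r})^{1/2}\le C\,r!\,(C/\rho_k)^{r-2}.$$

We use Bernstein's inequality in maximal form. If independent $V_i$ satisfy $\sum_{i\le m}E|V_i|^r\le r!\,\nu M^{r-2}/2$ for all $r\ge2$, then all their centred partial sums are bounded in absolute value by $\sqrt{2\nu t}+Mt$, with probability at least $1-2e^{-t}$. This is Theorem 2.10 of Boucheron et al. (2013) combined with Doob's inequality.

For $V_i=h_i\zeta_i^2$ the bound is $C(\sqrt{mt}+t/\rho_k)\le\Gamma_k\sqrt{pm}$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net. A union bound and the identity $m\rho_k=\sqrt{pm}$ finish the proof. ∎

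By (E1), $\|X\|\le\Gamma_k\sqrt m$. Applying Hölder's inequality to the two parts of $Xu$ shows that, on $\mathcal E$, every $e\in\mathbb R^m$ satisfies

$$\Big\|\sum_{i\le m}e_ix_i\Big\|\le\Gamma_k\sqrt m\,\|e\|_2,\qquad \Big\|\sum_{i\le m}e_ix_ix_i^T\Big\|\le\Gamma_k\sqrt m\left(\sqrt p\,\|e\|_\infty+m^{1/4}\|e\|_4\right).\tag{a.3}$$

### A.2. Proof of Theorem 1

We work on $\mathcal E$. Define

$$w_i=g_i'(s_i)-g_i'(0),\qquad r_i=g_i(0)-g_i(s_i)+g_i'(s_i)s_i=\int_0^{s_i}t\,g_i''(t)\,dt,$$

$$W_b=\sum_{i\le N_b}w_ix_ix_i^T=\tilde J_b-A_b,\qquad R_b=\sum_{i\le N_b}r_ix_i .$$

Call batch $j$ *regular* if, with $k=k(j)$,

$$\nabla^2F_j\succeq(N_j/2)I\ \text{ on }\mathcal B_j,\qquad \|\Delta_j\|\le4(\sigma_k+1)\rho_k .$$

*Step 1: one regular batch.* Let batch $j$ be regular, let $i\in D_j$, and put $v=\Delta^{(i)}-\Delta_j$. Optimality on the convex set $\mathcal B_j$ gives

$$\nabla F_j(\Delta_j)^Tv\ge0,\qquad \nabla(F_j-f_i)(\Delta^{(i)})^Tv\le0 .$$

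By strong convexity, $(N_j/2)\|v\|^2\le\nabla f_i(\Delta^{(i)})^Tv$. Since $\|\Delta^{(i)}\|\le1$,

$$\|\nabla f_i(\Delta^{(i)})\|\le\|x_i\|\left(|\varepsilon_i|+C\kappa_i|x_i^T\Delta^{(i)}|\right)\le C\xi_i^3\sqrt p .$$

It follows that

$$\|\Delta^{(i)}-\Delta_j\|\le\frac{C\xi_i^3\sqrt p}{m_k},\qquad |s_i|\le\xi_i\|\Delta^{(i)}\|+\|x_i\|\|v\|\le\Gamma_k\xi_i^4\rho_k .\tag{a.4}$$

Hence $|r_i|\le\Gamma_k\xi_i^9\rho_k^2$ and $|w_i|\le\Gamma_k\xi_i^5\rho_k$. In addition $|w_i|\le\Gamma_k$, by boundedness of $g'$ in case (a) and by (E2) in case (b).

*Step 2: a run of regular batches.* Suppose that batches $1,\ldots,b$ are regular. Each $\Delta_j$ is then interior to $\mathcal B_j$, so $\nabla F_j(\Delta_j)=0$. This equation can be written

$$\tilde J_j\Delta_j=\tilde J_{j-1}\Delta_{j-1}+\sum_{i\in D_j}(z_i+r_ix_i).$$

Sum it over $j$. To bound $R_b$ and $W_b$, apply (a.3), (E2) and Step 1 to the indices $i\le N_b$ in each $G_{k'}$, and sum over $k'\le k=k(b)$. The result is

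$$\tilde J_b\Delta_b=S_b+R_b,\qquad \|R_b\|\le\Gamma_kp,\qquad \|W_b\|\le\Gamma_k\sqrt{pm_k}.\tag{a.5}$$

The constants here do not depend on $b$.

*Step 3: induction.* Suppose that all batches before $b$ are regular, which is vacuous for $b=1$. Let $k=k(b)$. For $\Delta\in\mathcal B_b$,

$$\nabla^2F_b(\Delta)=A_b+W_{b-1}+\sum_{i\in D_b}e_ix_ix_i^T,\qquad e_i=g_i'(x_i^T\Delta)-g_i'(0).$$

In both cases of (C3), $|e_i|\le\Gamma_k\rho_k^{-1/8}\min(1,|x_i^T\Delta|)$. Also

$$\sum_{i\le m_k}\min(1,|x_i^T\Delta|)^4\le\|X\Delta\|^2\le\Gamma_km_k\rho_k .$$

By (a.3), (E3) and (a.5) for $b-1$,

$$\|\nabla^2F_b(\Delta)-N_bI\|\le\Gamma_km_k\rho_k^{1/8}\le N_b/2 .$$

Next, $-\nabla F_b(0)=S_b+R_{b-1}$ has norm at most $(\sigma_k+1)\sqrt{pm_k}$, because $\Gamma_kp\le\sqrt{pm_k}$. Strong convexity and optimality give

$$\|\Delta_b\|\le2\|\nabla F_b(0)\|/N_b\le4(\sigma_k+1)\rho_k .$$

Thus batch $b$ is regular, and by induction every batch is.

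*Step 4: identification.* In case (b), (a.4) and (E2) give $|s_i|\le\Gamma_k\rho_k^{1/2}<1/(2K)$. So in both cases $g_i$ agrees with $g(\eta_i+\cdot)$ near $s_i$, and $\beta_0+\Delta_b$ solves (2).

The first batch spans $\mathbb R^p$ by (E3), and $g'>0$. Hence (2) is the stationarity equation of a strictly convex function on a convex domain, and its solution is unique. Finally,

$$N_b(\Delta_b-Z_b)=R_b-(\tilde J_b-N_bI)\Delta_b .$$

With $k=k(b)$, (E3) and (a.5) now give

$$\|\tilde J_b/N_b-I\|\le\Gamma_k\rho_k,\qquad \|\Delta_b-Z_b\|\le\Gamma_k\rho_k^2 .\tag{a.6}$$

Since $k(b)+2\le C\ell_b$, the theorem follows. ∎

### A.3. Two Lemmas on Quadratic Terms

**Lemma 2.** *Let $\mathcal I$ be a finite deterministic index set. For $i\in\mathcal I$, let $u_i=\sum_lc_{il}z_l$ and $v_i=\sum_lc_{il}'z_l$ be finite sums with deterministic coefficients such that*

$$c_{ii}=c_{ii}'=0,\qquad \sum_lc_{il}^2\le1/n,\qquad \sum_l(c_{il}')^2\le1/n .$$

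*Put $Y_i(u,v)=g''(\eta_i)(x_i^Tu)(x_i^Tv)x_i-T[u,v]$. Then*

$$E\Big\|\sum_{i\in\mathcal I}Y_i(u_i,v_i)\Big\|^2\le\frac{C|\mathcal I|p^3}{n^2}.$$

*Proof.* For fixed $u$ and $v$, the vector $Y_i(u,v)$ has mean zero and second moment at most $Cp\|u\|^2\|v\|^2$. Write $Y_i=Y_i(u_i,v_i)$. Independence and (a.1) give $E\|Y_i\|^2\le Cp^3/n^2$.

For $l\ne i$, obtain $Y_i^l$ from $Y_i$ by setting $z_l=0$. Both $Y_i$ and $Y_i^l$ have mean zero given all observations other than $i$, and $Y_i^l$ does not involve observation $l$. Therefore

$$EY_i^TY_l=E(Y_i-Y_i^l)^T(Y_l-Y_l^i).$$

By bilinearity,

$$Y_i-Y_i^l=Y_i(c_{il}z_l,v_i)+Y_i(u_i-c_{il}z_l,c_{il}'z_l),$$

so $E\|Y_i-Y_i^l\|^2\le C\{c_{il}^2+(c_{il}')^2\}p^3/n$. The sum of the cross terms is at most $\sum_{i\in\mathcal I}\sum_{l\ne i}E\|Y_i-Y_i^l\|^2\le C|\mathcal I|p^3/n^2$. ∎

**Lemma 3.** *For a unit vector $a$ and $N=N_b$,*

$$E\,T[Q_b]=2L_bd,\qquad \operatorname{var}(a^TT[Q_b])\le CpL_b,\qquad E\|T[Q_b]\|\le CpL_b,$$

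$$E\,T[Z_b,Z_b]=2d/N,\qquad \operatorname{var}(a^TT[Z_b,Z_b])\le Cp/N^2 .$$

*Proof.* By (a.1), $a^TT[u,v]=u^TMv$ for a symmetric matrix $M$ with $\|M\|\le C$. Let $Q=\sum_{i,l}B_{il}z_iz_l^T$, with $B$ deterministic and symmetric. The variables $z_i^TMz_l$, $i\le l$, are uncorrelated. Their variances are $\phi^2\|M\|_F^2\le Cp$ for $i<l$, and at most $Cp^2$ for $i=l$. Thus

$$E\,T[Q]=2\operatorname{tr}(B)\,d,\qquad \operatorname{var}(a^TT[Q])\le C\Big(p\|B\|_F^2+p^2\sum_iB_{ii}^2\Big).$$

Taking $B_{il}=N^{-2}$ for $i,l\le N$ proves the assertions about $Z_b$.

For $Q_b$, take $B=\sum_jn_jc_jc_j^T$, where $c_j\in\mathbb R^N$ has entries $1\{i\le N_j\}/N_j-1/N$. For $j'\le j$ we have $c_j^Tc_{j'}=1/N_j-1/N$. Hence $\operatorname{tr}B=L_b$, and

$$\|B\|_F^2\le2\sum_jn_jN_j\Big(\frac1{N_j}-\frac1N\Big)^2\le2L_b,\qquad B_{ii}\le\sum_j\frac{n_j}{N_j^2}\le\frac2{n_1}.$$

Since $p\le n_1$, the variance is at most $CpL_b$. Finally, $\|T[Q_b]\|\le C\operatorname{tr}Q_b$ by (a.1), and $E\operatorname{tr}Q_b=\phi pL_b$. ∎

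### A.4. Proof of Theorem 2

Write $V=O_*(\theta)$ if $\|V1_{\mathcal E}\|_{L^q}\le C_q\theta$ for every $q$, uniformly in the indices involved. Write $V=O_2(\theta)$ if this holds for $q=2$. Both kinds of bound add by Minkowski's inequality, and $O_*$ bounds multiply by Hölder's inequality. We need two further rules.

*(R1) If $v=O_*(\theta)$ is independent of $(x_i,y_i)$, then $x_i^Tv=O_*(\theta)$.* Indeed, $x_i^Tv/\|v\|$ has bounded moments of every order, and the Cauchy–Schwarz inequality applies.

*(R2) Let $\mathcal I$ be deterministic with $\max(|\mathcal I|,p)\le n$. If $e_i=O_*(\theta)$ for $i\in\mathcal I$, then $\sum_{i\in\mathcal I}e_ix_i=O_*(n\theta)$.* Indeed, the design matrix $X_{\mathcal I}$ satisfies $E\exp(\|X_{\mathcal I}u\|^2/K^2)\le2^n$ for unit $u$. A union bound over the net gives $\|X_{\mathcal I}\|=O_*(\sqrt n)$, and Minkowski's inequality gives $\|e\|_2=O_*(\sqrt n\,\theta)$.

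Fix $b$, and put $N=N_b$, $\bar\rho=\rho_{k(b)}$ and $\bar\Gamma=\Gamma_{k(b)}$. Let $Z_j^{(i)}$ be $Z_j$ with $z_i$ replaced by zero. For $i\le N$ with $i\in G_k$ and $j=j(i)$, define

$$t_i=x_i^TZ_j^{(i)},\qquad t_i'=x_i^TZ_b^{(i)} .$$

The vector $\Delta^{(i)}-Z_j^{(i)}$ is independent of observation $i$. By (a.4) and (a.6), it is $O_*(\Gamma_k\rho_k^2)$. By (a.4), also $x_i^T(\Delta_j-\Delta^{(i)})=O_*(\rho_k^2)$. Rule (R1) and (a.1) now give

$$s_i-t_i=O_*(\Gamma_k\rho_k^2),\qquad s_i,\,t_i=O_*(\rho_k),\qquad t_i'=O_*(\bar\rho),\qquad x_i^TZ_b-t_i'=O_*(\bar\rho^2).\tag{a.7}$$

Because $|g_i'''|\le C\kappa_i$ and $\bar\rho\le\rho_k$, Taylor's theorem yields

$$r_i-w_i\,x_i^TZ_b=g''(\eta_i)\left(\tfrac12t_i^2-t_it_i'\right)+O_*(\Gamma_k\rho_k^3).$$

Multiply by $x_i$ and sum over $i\in G_k$ with $i\le N$. We make three replacements in this sum.

1. Dropping the Taylor remainders costs $O_*(\Gamma_kp\rho_k)$, by (R2).
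2. Replacing each main term by $\frac12T[Z_j^{(i)},Z_j^{(i)}]-T[Z_j^{(i)},Z_b^{(i)}]$ costs $O_2(p\rho_k)$ in total, by Lemma 2 with $n=m_k/2$.
3. Restoring $z_i$ in the arguments of $T$ costs $O_*(\rho_k\sqrt p/m_k)$ per term, by (a.1), and hence $O_*(\sqrt p\,\rho_k)$ in total.

Summing over $k$ with (a.2), we obtain

$$\begin{aligned}R_b-W_bZ_b&=\sum_{j\le b}n_j\left\{\tfrac12T[Z_j,Z_j]-T[Z_j,Z_b]\right\}+O_2(p\rho_0)\\&=\tfrac12T[Q_b]-\tfrac N2T[Z_b,Z_b]+O_2(p\rho_0).\end{aligned}$$

By (a.5), $\Delta_b=A_b^{-1}S_b+A_b^{-1}(R_b-W_b\Delta_b)$ on $\mathcal E$. On the same event, (E3), (a.5) and (a.6) give

$$\|W_b(\Delta_b-Z_b)\|\le\bar\Gamma p\bar\rho,\qquad \|R_b-W_b\Delta_b\|\le\bar\Gamma p,\qquad \|A_b^{-1}-I/N\|\le\bar\Gamma\bar\rho/N .$$

Since $\bar\Gamma\bar\rho\le C\rho_0$, it follows that

$$\tilde\beta_b-\beta_0=A_b^{-1}S_b-\tfrac12T[Z_b,Z_b]+\frac{T[Q_b]}{2N}+O_2\Big(\frac{p\rho_0}N\Big).\tag{a.8}$$

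Now apply (a.8) to the schedule whose first batch consists of the first $N$ observations, with its own good event. The estimator is then $\hat\beta_b^\star$. The first two terms on the right are unchanged, the third vanishes, and $\rho_0$ becomes $\sqrt{p/N}\le\rho_0$. Subtracting the two expansions and using Markov's inequality proves (4).

Bounds (5) and (7) follow from (4), Lemma 3 and the Markov and Chebyshev inequalities. Summing the variance bound of Lemma 3 over an orthonormal basis gives $E\|T[Q_b]-2L_bd\|^2\le Cp^2L_b$, which proves (6). Only a fixed number of events has been used, so replacing $\alpha$ by a fixed fraction of itself gives the stated probability. ∎

### A.5. Proof of Theorem 3

We keep the notation of Section A.4. Let $\mathcal I$ be the most recently closed window, closed at batch $b'$. It is a deterministic set. All later batches lie in the open window, so $N-N_{b'}<\sqrt{pN}$. Furthermore, $\mathcal I$ either is the single batch $b'$ or has fewer than $2\sqrt{pN}$ members. Hence

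$$N-N_{j(i)}\le3\sqrt{pN}\le N/2\quad(i\in\mathcal I),\qquad |\mathcal I|\ge\sqrt{pN/2}\ge p .\tag{a.9}$$

On $\mathcal E$,

$$\tilde\tau_b=\sum_{l\le b}\frac{n_l}{|\mathcal I|}\sum_{i\in\mathcal I}g_i''(s_i)\,\psi_{il}^2\,x_i,\qquad \psi_{il}=x_i^T(\Delta_l-\Delta_{j(i)})\,1\{l<j(i)\}.$$

Fix $l\le b$ and let $k=k(l)$. For $i\in\mathcal I$, put $j=j(i)$ and $u_{il}=Z_l^{(i)}-Z_b^{(i)}$. The squared coefficients of the $z$'s in $u_{il}$ sum to at most $1/N_l-1/N$. Thus $x_i^Tu_{il}=O_*(\rho_k)$ by (R1).

If $l\ge j$, then $\psi_{il}=0$, and (a.9) improves the last bound to $x_i^Tu_{il}=O_*(\bar\rho^{3/2})$. If $l<j$, then

$$\psi_{il}-x_i^Tu_{il}=x_i^T(\Delta_l-Z_l)-(s_i-t_i)-x_i^Tu_{ij}.$$

The first term on the right is $O_*(\Gamma_k\rho_k^2)$, by (a.6) and (R1). The second is $O_*(\bar\Gamma\bar\rho^2)=O_*(\bar\rho^{3/2})$, by (a.7) and $N_j\ge N/2$. The third is $O_*(\bar\rho^{3/2})$, by the case $l=j$. So for every $l$,

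$$\psi_{il}-x_i^Tu_{il}=O_*(\Gamma_k\rho_k^2+\bar\rho^{3/2}).$$

Also $g_i''(s_i)-g''(\eta_i)=O_*(\bar\rho)$. Setting $\theta_k=\Gamma_k\rho_k^3+\rho_k^2\bar\rho^{1/2}$, we conclude that

$$g_i''(s_i)\,\psi_{il}^2=g''(\eta_i)(x_i^Tu_{il})^2+O_*(\theta_k).$$

Multiply by $x_i$ and average over $\mathcal I$. By (R2), the remainders contribute $O_*(\theta_k)$. By Lemma 2 with $n=N_l$, replacing the main terms by $T[u_{il},u_{il}]$ costs

$$O_2\big(\rho_k^2\sqrt{p/|\mathcal I|}\big)=O_2(\rho_k^2\bar\rho^{1/2}).$$

By (a.9), the coefficient of $z_i$ in $Z_l-Z_b$ is at most $1/N$ in absolute value. Restoring it therefore costs $O_*(\rho_k\sqrt p/N)=O_*(\theta_k)$. The average thus equals $T[Z_l-Z_b,Z_l-Z_b]+O_2(\theta_k)$.

Now sum over $l$ with weights $n_l$. By (a.2) and the definition of $L_b$,

$$\sum_ln_l\Gamma_{k(l)}\rho_{k(l)}^3\le Cp\rho_0,\qquad \sum_ln_l\rho_{k(l)}^2\le p(1+L_b).$$

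Therefore

$$\tilde\tau_b=T[Q_b]+O_2\left\{p\rho_0+p(1+L_b)\bar\rho^{1/2}\right\}.$$

By (a.1), $T[Q_b]=O_*\{p(1+L_b)\}$. By (a.6), $\|\tilde J_b^{-1}-I/N\|\le C\bar\rho^{1/2}/N$ on $\mathcal E$. Hence

$$\tfrac12\tilde J_b^{-1}\tilde\tau_b=\frac{T[Q_b]}{2N}+O_2\Big[\frac pN\left\{\rho_0+(1+L_b)\bar\rho^{1/2}\right\}\Big].$$

Together with (4) and Markov's inequality, this proves the first bound of the theorem. The second follows from $L_b\le\log(N/n_1)$ and the inequality $(1+\log t)t^{-1/4}\le2$ for $t\ge1$. ∎

### A.6. Proof of Theorem 4

Since $\alpha$ is arbitrary, $\rho_0\to0$ and $p^2=O(N)$, the remainder in (a.8) is $o_p(N^{-1/2})$.

The event $\|A_b/N-I\|\le\bar\Gamma\bar\rho$ contains $\mathcal E$ and depends only on the covariates. On it, given the covariates, $a^T(A_b^{-1}-I/N)S_b$ has mean zero and variance

$$\phi\,a^T(A_b^{-1}-I/N)A_b(A_b^{-1}-I/N)a\le C\rho_0^2/N .$$

Thus $a^TA_b^{-1}S_b=a^TZ_b+o_p(N^{-1/2})$.

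By Lemma 3, the two quadratic terms in (a.8) contribute

$$\frac{(L_b-1)\,a^Td}N+O_p\Big\{\frac{\sqrt{p(1+L_b)}}N\Big\}.$$

The last term is $o_p(N^{-1/2})$, because $p(1+L_b)/N\le p/n_1\to0$. Lyapunov's theorem gives $\sqrt{N/\phi}\,a^TZ_b\xrightarrow{d}\mathcal N(0,1)$, and (8) follows. The one-batch case gives the statement for $\hat\beta_b^\star$, and Theorem 3 transfers it to $\check\beta_b$.

The limit of $Na^T\tilde J_b^{-1}a$ follows from (a.6). For $\tilde\phi_b$, divide its numerator and denominator by $N$. By (a.7), replacing every $s_i$ by zero changes each by $O_*(\rho_0)$. By Chebyshev's inequality, the resulting averages differ by $o_p(1)$ from $E\varepsilon^2=\phi Eg'(\eta)$ and $Eg'(\eta)$, respectively. Finally, $Eg'(\eta)$ is bounded away from zero, because for any unit vector $u$,

$$1=E\{g'(\eta)(x^Tu)^2\}\le\{Eg'(\eta)\}^{1/2}\left[E\{g'(\eta)(x^Tu)^4\}\right]^{1/2}\le C\{Eg'(\eta)\}^{1/2}.$$

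Hence $\tilde\phi_b/\phi\to1$ in probability. ∎
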